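# Proximal Alternating Linearized Minimization across the Cut Locus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Zhang, Shi, Sun and Cheng for PALMR requires Hadamard manifolds and a coupling with Lipschitz gradient. On other manifolds even the squared distance violates the second requirement, because it has concave kinks on the cut locus. We prove convergence on all complete Riemannian manifolds from a one-sided bound, semiconcavity, which lets the coupling be nondifferentiable in every block.

For two blocks in cyclic order, we assume that the coupling is continuous and semiconcave in the first block, that the model used for the second block overestimates it by at most a quadratic, and that a lifted objective has the Kurdyka–Łojasiewicz property. The last condition holds for locally definable data and under the original hypotheses. With standard lower bounds and step-size conditions, the iterates either tend to infinity or have finite length and converge to a point satisfying blockwise first-order conditions. For locally definable data with a coupling semiconcave in each block, the fully linearized method obeys the same dichotomy for any number of blocks, provided each sweep starts with the best block. Counterexamples show that the main restrictions cannot be dropped. As an application, regression with gross errors and positive regularization weights can be solved to stationarity, with convergent iterates, on every complete real-analytic manifold.

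**Index Terms.** Nonsmooth optimization on manifolds, alternating minimization, cut locus, semiconcavity, Kurdyka–Łojasiewicz property.

## 1 Introduction

This paper studies alternating methods for

$$
\min_{z=(x,y)\in\mathcal M_1\times\mathcal M_2}\ \Psi(z):=f(x)+g(y)+h(x,y), \tag{1}
$$

where $\mathcal M_1,\mathcal M_2$ are Riemannian manifolds and $f,g$ are proper and lower semicontinuous (PLS). Zhang, Shi, Sun and Cheng [1] reached this problem through regression with grossly corrupted manifold-valued responses, and proposed the algorithm PALMR for it. Their main theorem says that a bounded PALMR sequence has finite length and converges to a critical point. It assumes Hadamard manifolds, Lipschitz gradients of $h$ within and across blocks, and the Kurdyka–Łojasiewicz (K-L) property.

They name $SO(3)$ and $SE(3)$ as future applications. There, as on spheres and Grassmannians, the squared distance is not differentiable. This is a real obstacle: already on the circle, PALMR with a squared-distance coupling can converge to a noncritical point from an open set of starting points (Example 1).

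The idea of the paper is to use the upper second-order bound that the squared distance retains, and to carry a supergradient $p$ of $h$ as an extra coordinate. The supergradient may jump between consecutive iterates, so the usual bound of a subgradient by the step length is lost. Nevertheless, the $y$-step that ends at an iterate and the $x$-step that starts there together show that the pair $(z,p)$ is almost a proximal minimizer among all such pairs. This is enough for a K-L argument.

There are three contributions.

1. Theorem 1 extends the theorem of [1] to complete manifolds and to couplings that may be nondifferentiable in both blocks. It contains the original theorem.
2. Theorem 2 treats any number of fully linearized blocks, for locally definable data and a coupling semiconcave in each block. It needs a greedy choice of the first block of each sweep. Theorem 3 shows why the restrictions in both theorems are present.
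3. Corollary 1 covers the regression model of [1], with positive regularization weights, on every complete real-analytic manifold. Boundedness and the K-L property are proved for it, not assumed.

### 1.1 Related work

Finite length of proximal alternating minimization is due to Attouch, Bolte, Redont and Soubeyran [2], and the linearized method to Bolte, Sabach and Teboulle [3]. Versions on Hadamard manifolds appear in [4] and [1]. Later Riemannian work includes proximal gradient methods [5], [6], [7] and stationarity and complexity results for block methods [8], [9]. These analyses use a differentiable coupling or smooth part. The K-L analysis of Fréchet regression in [10] takes place in a region where the objective is analytic.

Concave kinks are understood for a single block. Liu, Pong and Takeda [11] prove convergence of a proximal difference-of-convex method by applying the K-L inequality to a potential with an added dual variable. Our lifting is modelled on theirs. Kanzow and Lehmann [12] treat one block of an upper-$C^2$ function on a submanifold. For several blocks, Nikolova and Tan [13] allow a nonsmooth coupling under further regularity of its partial derivatives, and Yuan [14] keeps a concave term exact in coordinate steps. We know of no earlier finite-length theorem for alternating steps with a general semiconcave coupling.

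Several other ingredients are borrowed. Passing from a small model decrease to a nearby point of small slope follows Drusvyatskiy, Ioffe and Lewis [15]; see also the virtual proximal points of [16]. The summation and rate arguments are those of [2], [17]. The greedy choice is the maximum block improvement rule of [18]. The three-block counterexample is inspired by Powell's cycle [19].

## 2 Background

### 2.1 Riemannian manifolds

All manifolds are smooth, connected, finite-dimensional and complete, so closed bounded sets are compact. Each carries a *retraction* $R$. This is a smooth map from the tangent bundle to the manifold such that $R_x0=x$ and the differential of $R_x$ at $0$ is the identity. We also require $d(x,R_xu)\le\|u\|$. The exponential map is an example.

In a chart, $|\cdot|$ is the Euclidean norm, and gradients are written as covectors. By the inverse function theorem, for all $x,x'$ near a given point there is a tangent vector $u$ with

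$$
R_xu=x',\qquad u=x'-x+O(|x'-x|^2), \tag{2}
$$

uniformly in $x,x'$.

### 2.2 Nonsmooth analysis on Riemannian manifolds

The Fréchet subdifferential $\hat\partial F(x)$ consists of those $p$ for which $F(x')\ge F(x)+\langle p,x'-x\rangle-o(|x'-x|)$ in a chart. A point with $0\in\hat\partial F(x)$ is *Fréchet critical*. It is then critical in the sense of [1], which uses the larger limiting subdifferential $\partial F$.

The superdifferential is $\partial^+F=-\hat\partial(-F)$. For a function $h$ of several blocks, $\partial_i^+h$ is the superdifferential in block $i$. If $h$ is locally Lipschitz, $\partial^\circ h$ is its Clarke subdifferential, the convex hull of limits of nearby gradients. It contains $\partial^+h$.

**Definition 1.** A continuous function $h$ is *semiconcave in block $i$* if every point has a convex product chart and a constant $L$ such that $h-L|x_i|^2$ is concave in $x_i$ throughout that chart. It is *semiconvex in block $i$* if $-h$ is semiconcave in block $i$. The word *jointly* means that all variables are treated as one block.

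For such a semiconcave function, elementary properties of concave functions [20] show that $\partial_i^+h$ has nonempty convex values, is locally bounded, and has closed graph. For the first of two blocks we have, locally,

$$
h(x',y)\le h(x,y)+\langle p,x'-x\rangle+L|x'-x|^2,\qquad p\in\partial_1^+h(x,y). \tag{3}
$$

### 2.3 Kurdyka–Łojasiewicz property

The *slope* of a PLS function $F$ on a metric space is

$$
|\nabla F|(\xi)=\limsup_{\xi'\to\xi}\frac{(F(\xi)-F(\xi'))_+}{d(\xi,\xi')},
$$

with value $0$ at isolated points.

**Definition 2.** $F$ has the *K-L property* at $\bar\xi\in\operatorname{dom}F$ if there are $\eta>0$ and a continuous concave $\phi:[0,\eta)\to\mathbb R_+$, with $\phi(0)=0$ and a continuous positive derivative on $(0,\eta)$, such that

$$
\phi'(F(\xi)-F(\bar\xi))\,|\nabla F|(\xi)\ge1
$$

for all $\xi$ near $\bar\xi$ with $0<F(\xi)-F(\bar\xi)<\eta$. It has *exponent* $\theta\in[1/2,1)$ if one can take $\phi(s)=Cs^{1-\theta}$.

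This property is preserved by locally bi-Lipschitz changes of variable. It follows from the subdifferential form used in [1], because $\operatorname{dist}(0,\partial F(\xi))\le|\nabla F|(\xi)$.

The data of a problem are *locally definable* if every point has a product chart in which the regularizers and the coupling, restricted to small closed balls, are definable in a common o-minimal structure. The main example is the structure $\mathbb R_{\rm an}$, which contains semialgebraic functions and analytic functions restricted to compact boxes. We use three published facts.

- **(F1)** A definable PLS function has the K-L property at every point of its domain. In $\mathbb R_{\rm an}$ it has an exponent [21], [2].
- **(F2)** A definable subset of $\mathbb R^n$ is a finite union of definable pieces with the following property. Any two points $\xi,\xi'$ of a piece are joined, within that piece, by a piecewise smooth arc of length at most $C|\xi-\xi'|$ [22].
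- **(F3)** If $h$ is definable and locally Lipschitz and $z(t)$ is absolutely continuous, then for almost every $t$ one has $(h\circ z)'(t)=\langle P,\dot z(t)\rangle$ for all $P\in\partial^\circ h(z(t))$ [23].

### 2.4 Multivariate regression with gross errors

Let $s_i\in\mathbb R^n$ be covariates and $q_i\in\mathcal M$ responses, for $1\le i\le N$. The model of [1] has an intercept $o\in\mathcal M$, slopes $v_j\in T_o\mathcal M$ and gross errors $e_i\in T_{q_i}\mathcal M$. It minimizes

$$
\frac12\sum_i d^2\Big(\mathrm{Exp}_{q_i}e_i,\ \mathrm{Exp}_o\sum_js_i^jv_j\Big)+\lambda\sum_j\|v_j\|+\rho\sum_i\|e_i\|. \tag{4}
$$

The two arguments of $d$ are the *corrected response* and the *prediction*. The blocks are $x=(o,v_1,\dots,v_n)$ and $y=(e_1,\dots,e_N)$.

## 3 The Approach

### 3.1 From Hadamard manifolds to complete manifolds

The first half of a PALMR sweep minimizes $f(\mathrm{Exp}_xu)+\langle\partial_xh,u\rangle+\frac c2\|u\|^2$, and the second half does the same in $y$. These steps can fail near a cut locus even when every gradient they use exists.

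**Example 1.** Let $\mathcal M_1=\mathcal M_2=\mathbb R/2\pi\mathbb Z$ and $h(x,y)=\frac12d^2(x,y+\pi)$. Let $f(t)=g(t)=\pi t+2t^2$ on $[-1,1]$, and $+\infty$ elsewhere. The descent inequality holds in each block with constant $1$. Take $c=2$ in both blocks.

If $0<y<x\le1/4$, then $\partial_xh=x-y-\pi$ and the step gives $x^+=(x+y)/6$. Steps that wrap around the circle are not competitive: they have $|u|>4$ and subproblem value above $1$, whereas $f(x)<1$. The $y$-step is symmetric.

Hence the interlaced sequence $x^0,y^0,x^1,\dots$ satisfies $w_{j+1}=(w_{j-1}+w_j)/6$ as long as it decreases. This recursion preserves $w_j/w_{j-1}\in[1/3,2/3]$. So the iterates converge to $(0,0)$ from an open set of starting points. Near that point,

$$
\Psi=\tfrac{\pi^2}2+2\pi\min(x,y)+\tfrac12(x-y)^2+2x^2+2y^2 .
$$

Thus $\partial^\circ\Psi(0,0)$ is the segment from $(2\pi,0)$ to $(0,2\pi)$, which does not contain $0$.

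In this example the two blocks always see different branches of $h$. We give two remedies. One lets the second block see all nearby branches. The other tests every block against one common gradient.

### 3.2 PALM for optimization on complete manifolds

We describe one step for a general objective $\Psi(z)=\sum_{i=1}^mf_i(x_i)+h(z)$. Let $h_{z,i}(u)$ be the change in $h$ when $x_i$ is replaced by $R_{x_i}u$. A *model* is a real function $a$ on $T_{x_i}\mathcal M_i$ with $a(0)=0$. The *linear* model is $a(u)=\langle p,u\rangle$, and the *exact* model is $a=h_{z,i}$.

A step with model $a$ and parameter $c>0$ replaces $x_i$ by $R_{x_i}u^+$, where

$$
u^+\in\operatorname*{argmin}_u\ f_i(R_{x_i}u)+a(u)+\tfrac c2\|u\|^2 . \tag{5}
$$

Fix $\sigma>0$. The step is *accepted* if

$$
h_{z,i}(u^+)\le a(u^+)+\tfrac{c-\sigma}2\|u^+\|^2 . \tag{6}
$$

*Backtracking* means doubling $c$, from a fixed initial value, until (6) holds. An exact step is accepted whenever $c\ge\sigma$.

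**Algorithm 1 (cyclic order).** Given $z^k=(x^k,y^k)$:

1. Take an accepted step in $x$ with model $a_k$ and parameter $c_k$, giving $z^{k+1/2}=(x^{k+1},y^k)$.
2. Take an accepted step in $y$ with model $b_k$ and parameter $d_k$, giving $z^{k+1}$.

**Assumption 1.**

(i) The regularizers are PLS and bounded below, $h$ is continuous, $\inf\Psi>-\infty$, and $\Psi(z^0)<\infty$.

(ii) $h$ is semiconcave in $x$.

(iii) There are $p^k\in\partial_1^+h(z^k)$ with the following property. For each compact set $S$ there are $L,r>0$ such that, whenever $z^k\in S$, we have $c_k,d_k\le L$ and

$$
a_k(u)\le\langle p^k,u\rangle+L\|u\|^2,\qquad b_k(u)\le h_{z^{k+1/2},2}(u)+L\|u\|^2\qquad(\|u\|\le r). \tag{7}
$$

(iv) The *lifted objective* $\Phi(z,p)=\Psi(z)$, defined on the set $\{(z,p):p\in\partial_1^+h(z)\}$, has the K-L property at every point of its domain. Distances on this set are measured in bundle charts.

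Models that satisfy the second bound in (7) are called *tight*. Tightness of the $a_k$ is defined in the same way, and it implies the first bound by (3). The following models are tight:

- the exact model;
- the linear model given by a subgradient, in a block where $h$ is semiconvex;
- the minimum of the linearized branches, when $h$ is a minimum of finitely many $C^2$ functions.

The first block may always use the linear model with an arbitrary supergradient. The next two statements show that the parameter bounds and condition (iv) hold in the usual situations. All proofs for this section are in the Appendix.

**Lemma 1.** Suppose (i) holds and $h$ is semiconcave in block $i$. Let $S$ be compact. For $z\in S$ with $\Psi(z)\le\Psi(z^0)$, and any $p\in\partial_i^+h(z)$, backtracking with the linear model terminates. The final parameter is bounded independently of $z$ and $p$.

**Proposition 1.** Under (i) and (ii), condition (iv) holds in each of the following cases.

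(a) The data are locally definable. If the structure is $\mathbb R_{\rm an}$, then $\Phi$ has an exponent at every point of its domain.

(b) $\Psi$ has the K-L property, and $\partial_xh$ exists and is locally Lipschitz in $(x,y)$.

**Theorem 1.** Let $z^k$ be generated by Algorithm 1 under Assumption 1. Then either $d(z^0,z^k)\to\infty$, or all of the following hold.

1) $\sum_kd(z^k,z^{k+1})<\infty$. The sequence converges to a point $z^*=(x^*,y^*)$, and $\Psi(z^k)\to\Psi(z^*)$.

2) The point $y^*$ is Fréchet critical for $\Psi(x^*,\cdot)$, and $-p^*\in\hat\partial f(x^*)$ for some $p^*\in\partial_1^+h(z^*)$.

3) If the $a_k$ are tight, or if $h(\cdot,y^*)$ is differentiable at $x^*$, then $z^*$ is Fréchet critical for $\Psi$.

4) Suppose $\Phi$ has exponent $\theta$ at all points above $z^*$. Then $d(z^k,z^*)$ decays at least geometrically if $\theta=1/2$, and is $O(k^{-(1-\theta)/(2\theta-1)})$ if $\theta>1/2$.

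### 3.3 Connections to existing works

**Example 2 (the theorem of [1]).** On Hadamard manifolds, Algorithm 1 with $R=\mathrm{Exp}$ and two linear models is PALMR. The assumptions of [1] make the gradient of $h$ Lipschitz on bounded sets. This gives (ii) and (7).

In [1] the parameters are $\mu_i>1$ times block Lipschitz constants lying in $[\lambda_i^-,\lambda_i^+]$. We read the last inequality of their Assumption 1(ii) as the intended upper bound. The descent lemma gives (6) with $\sigma=\min_i(\mu_i-1)\lambda_i^-$, and Proposition 1(b) gives (iv). After one sweep the objective is finite. Parts 1) and 3) therefore recover their theorem.

**Example 3 (proximal alternating minimization).** Take exact models and constant parameters $c_k=d_k\ge\sigma$. For locally definable data satisfying (i), semiconcavity in $x$ alone makes every bounded sequence converge with finite length to a Fréchet critical point. In [2] the coupling has a locally Lipschitz gradient.

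### 3.4 Linearizing every block

Now let $m\ge1$ be arbitrary, and let $h$ be continuous and semiconcave in each block. Then $h$ is locally Lipschitz. Each component $p_i$ of any $P\in\partial^\circ h(z)$ lies in $\partial_i^+h(z)$, because $\partial_i^+h$ has closed graph and convex values.

**Algorithm 2 (best block first).** All steps use linear models and backtracking. Given $z^k$:

1. Choose $P^k=(p_1^k,\dots,p_m^k)\in\partial^\circ h(z^k)$.
2. For each $i$, compute a candidate by one step from $z^k$ in block $i$, using $p_i^k$. Move to a candidate with the least value of $\Psi$.
3. Update each remaining block once, in any order, using any partial supergradient at the current point. Call the result $z^{k+1}$.

**Theorem 2.** Suppose Assumption 1(i) holds, the data are locally definable, and $h$ is semiconcave in each block. Let $z^k$ be generated by Algorithm 2. Then either $d(z^0,z^k)\to\infty$, or the sequence has finite length and converges to a point $z^*$ for which some $P^*\in\partial^\circ h(z^*)$ satisfies

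$$
-p_i^*\in\hat\partial f_i(x_i^*),\qquad i=1,\dots,m. \tag{8}
$$

In the second case, $z^*$ is Fréchet critical if $h$ is $C^1$ near it. If the structure is $\mathbb R_{\rm an}$, the rates of Theorem 1 hold for some $\theta<1$.

### 3.5 Applying the theorems to problem (4)

Give the first block the Sasaki metric, in which the horizontal and vertical directions are orthogonal. Use the retraction

$$
R_{(o,V)}(u,W)=\big(\mathrm{Exp}_ou,\ \Pi_u(V+W)\big),
$$

where $V=(v_1,\dots,v_n)$ and $\Pi_u$ is parallel transport along $t\mapsto\mathrm{Exp}_o(tu)$. The linear steps are then the explicit updates of [1] with exact gradients. They consist of a gradient step in $o$, soft thresholding and transport of the $v_j$, and soft thresholding of the $e_i$. One minimizing geodesic per sample, from the corrected response to the prediction, supplies a valid $P^k$.

**Corollary 1.** Let $\mathcal M$ be a complete real-analytic Riemannian manifold and let $\lambda,\rho>0$. Use backtracking for linear steps and a constant parameter $c\ge\sigma$ for exact steps. For all data and every starting point, each method below produces a sequence of finite length, with $d(z^k,z^*)=O(k^{-\nu})$ for some $\nu>0$.

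(a) *Algorithm 2.* The limit satisfies (8). It is Fréchet critical if no corrected response at the limit lies in the cut locus of its prediction.

(b) *Algorithm 1 with exact second step and linear or exact first step.* The limit satisfies part 2) of Theorem 1. It is Fréchet critical if both steps are exact.

(c) *Algorithm 1 with two linear steps, when $\mathcal M$ is Hadamard.* The limit is Fréchet critical.

Parts (a) and (b) include spheres, Grassmannians, $SO(3)$ and $SE(3)$ with their usual metrics. Part (c) includes positive definite matrices with the affine-invariant metric.

## 4 Counterexamples

**Theorem 3.** There are Euclidean problems satisfying Assumption 1(i), with bounded sequences of accepted cyclic steps, that have the following properties.

(a) *Tightness cannot be dropped.* Here $f=g=0$, $h$ is a minimum of two locally definable $C^2$ functions, and both models are linear. The function $h$ is differentiable at every point visited. The cluster points form a circle of global minimizers.

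(b) *Semiconcavity cannot be replaced by semiconvexity.* The data are locally definable, $h$ is jointly semiconvex, and both models are exact. The cluster points form a circle.

(c) *Theorem 1 does not extend to three blocks.* The data are semialgebraic, the regularizers are convex, $h$ is jointly semiconcave, and all three models are exact. The sequence has infinite length.

(d) *The lifted K-L property cannot be replaced by that of $\Psi$.* Conditions (i)–(iii) hold and $\Psi$ has the K-L property. The cluster points form a circle.

Part (a) also shows that the greedy choice in Algorithm 2 cannot be replaced by a fixed cyclic order.

*Proof.* For (a) and (b), write points of $\mathbb R^3$ as $w=(t,\zeta)\in\mathbb R\times\mathbb C$, and let $t(w)$ denote the first coordinate. Choose a semialgebraic $C^2$ function $\chi:\mathbb R\to[0,1/2]$ with $\chi(t)=t^2$ for $|t|\le1/2$. Define

$$
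S_\pm(t,\zeta)=\big(t(1\pm\chi(t))^{-1/2},\ \zeta(1\pm\chi(t))^{\mathrm i/4}\big),\qquad w_j=(j^{-1/2},\,j^{\mathrm i/4}).
$$

The maps $S_\pm$ are $C^2$ and locally definable in $\mathbb R_{\rm an}$. For $j\ge4$,

$$
S_\pm w_j=w_{j\pm1},\qquad |w_{j+1}-w_{j-1}|^2=\frac1{4j^2}+O(j^{-3}).
$$

Both problems will be symmetric in $x$ and $y$. It suffices to show that, for large $j$, the $x$-step from $(w_{j-1},w_j)$ gives $w_{j+1}$. Then $z^k=(w_{J+2k},w_{J+2k+1})$ is an orbit for large $J$. Its cluster set is the circle $\{((0,\zeta),(0,\zeta)):|\zeta|=1\}$.

**(a)** Put $T=2S_+-S_-$ and

$$
H(x,y)=t(y)^2+\tfrac12|x-Ty|^2,\qquad h(x,y)=\min\{H(x,y),H(y,x)\}.
$$

For large $j$,

$$
H(w_{j-1},w_j)=\frac1j+2|w_{j+1}-w_{j-1}|^2<\frac1{j-1}\le H(w_j,w_{j-1}).
$$

So only the first branch is active, and $\partial_xh=2(w_{j-1}-w_{j+1})$. The step with $c=2$ gives $w_{j+1}$. It is accepted with $\sigma=1$, because the active branch has Hessian $I$ in $x$. Finally, $h\ge0$ and $h$ vanishes on the cluster set.

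**(b)** Let $f=g=t(\cdot)^2$ and $e=(1,0)$. Put

$$
n(y)=2t(S_+y)e+S_+y-S_-y,\qquad G(x,y)=\langle n(y),S_+y-x\rangle,
$$

and let $h(x,y)=G(x,y)_++G(y,x)_+$. This is a sum of maxima of $C^2$ functions, so it is jointly semiconvex. With $c=\sigma=1$, the exact step minimizes

$$
\Big[t(x)^2+G(x,w_j)_++\tfrac12|x-w_{j-1}|^2\Big]+G(w_j,x)_+ .
$$

The bracket is strongly convex. At $x=w_{j+1}$ we have $G(x,w_j)=0$, so the bracket has the subgradient

$$
2t(w_{j+1})e-n(w_j)+w_{j+1}-w_{j-1}=0 .
$$

The remaining term is nonnegative. It vanishes at $w_{j+1}$ for large $j$, since

$$
G(w_j,w_{j+1})=2t(w_{j+2})\big(t(w_{j+2})-t(w_j)\big)+|w_{j+2}-w_j|^2=-\frac7{4j^2}+O(j^{-3}).
$$

Thus $w_{j+1}$ is the unique minimizer.

**(c)** Take three real blocks, indexed modulo $3$, with $f_i(s)=3|s|$ on $[-1,1]$ and $+\infty$ elsewhere. For integers $l$ put $t_l=(-1)^lx_l$, so that $t_{l+3}=-t_l$.

Choose a semialgebraic $C^2$ function $T$ with $|T(s)|\le3|s|$ that equals $s/(1+4s)+s/(1-8s)$ near $0$. With $\alpha_j=1/(4j)$, we have $T(\alpha_{j-1})=\alpha_j+\alpha_{j-3}$ for large $j$. Let

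$$
h=\min_{l \bmod 6}\big\{t_{l-1}-t_lT(t_{l-1})-3(t_{l-2}+t_{l-1}+t_l)\big\}.
$$

On $[-1,1]^3$ we then have $\Psi=\min_lF_l$, where

$$
F_l=t_{l-1}-t_lT(t_{l-1})+6N_l,\qquad N_l=\sum_{i=l-2}^l(-t_i)_+ .
$$

Suppose $(t_{j-3},t_{j-2},t_{j-1})=(\alpha_{j-3},\alpha_{j-2},\alpha_{j-1})$ with $j$ large. The exact step in block $j$, with $c=\sigma=1$, minimizes $\Psi+\frac12(t_j+\alpha_{j-3})^2$ over $t_j\in[-1,1]$. We compare the six branches.

- For $l=j$, the unique minimizer is $t_j=T(\alpha_{j-1})-\alpha_{j-3}=\alpha_j$. Its value is $\alpha_{j-1}+\frac12(\alpha_{j-3}^2-\alpha_j^2)=\alpha_{j-1}+O(j^{-3})$.
- For $l=j-1$, every value is at least $\alpha_{j-2}-\alpha_{j-1}T(\alpha_{j-2})=\alpha_{j-1}+\frac1{8j^2}+O(j^{-3})$.
- For $j+1\le l\le j+4$, the sum $N_l$ contains $-t_{j+1}=\alpha_{j-2}$ or $-t_{j+2}=\alpha_{j-1}$. Also $t_{l-1}\ge-N_l$, and $|t_lT(t_{l-1})|\le3\alpha_{j-2}$ because at least one of the two coordinates is fixed. Hence $F_l\ge5\alpha_{j-1}-3\alpha_{j-2}\ge\alpha_{j-2}$.

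So the step sets $t_j=\alpha_j$, and the pattern repeats. The step lengths $\alpha_j+\alpha_{j-3}$ are not summable.

**(d)** Let $x=(s,w)\in\mathbb R\times\mathbb R^3$, $y\in\mathbb R$, $g=0$ and $h=-2s_+$. Put $\omega_j=(j^{-1/3},j^{\mathrm i/4})$ for $j\ge1$. Define $f(s,\omega_j)=1/j+s$ for $0\le s\le1/j$. Set $f=0$ on the circle $\{(0,0,\zeta):|\zeta|=1\}$, and $f=+\infty$ elsewhere. Then $f$ is PLS.

On the $j$-th segment $\Psi=1/j-s$. Thus $\Psi\ge0$, and every subgradient at a point with $0<\Psi<\infty$ has norm at least $1$. So $\Psi$ has the K-L property with $\phi(s)=s$.

At $x=(0,\omega_j)$ use the supergradient $p=0$ and $c=\sigma=1$. The step is accepted because $h\le0$, and $y$ never moves. For large $j$, moving to $(0,\omega_{j+1})$ is strictly better than staying. The step has length at most $\sqrt{2/j}=o(j^{-1/3})$. Hence it ends at some $(0,\omega_{j'})$ with $j'>j$ and $j'/j=1+o(1)$. Along the orbit, $\log j$ tends to infinity with increments tending to zero, so every point of the circle is a cluster point. ∎

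## 5 Conclusion and Future Work

For locally definable data, an upper second-order bound can replace the Lipschitz gradient in the convergence theory of PALMR, and this removes the Hadamard hypothesis for distance-based couplings. One needs either a tight model in the second of two blocks or a greedy start to each sweep. Without one of these, convergence can fail.

The results say nothing about sequences that tend to infinity. They also do not cover the parallel-transport approximation of the gradient used in the experiments of [1]. It remains open whether the unmodified cyclic method converges for generic regression data on compact manifolds.

## Appendix: Proofs

Write $\Psi_k=\Psi(z^k)$. The letter $C$ denotes constants independent of $k$. By (5) and (6), an accepted step from $z$ to $z^+$ in block $i$ satisfies, for every $u$,

$$
\Psi(z^+)+\tfrac\sigma2\|u^+\|^2\le\Psi(z)+f_i(R_{x_i}u)-f_i(x_i)+a(u)+\tfrac c2\|u\|^2 . \tag{9}
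$$

Take $u=0$. Since each block moves once per sweep, both algorithms satisfy

$$
\tfrac\sigma2\,d^2(z^k,z^{k+1})\le\delta_k^2:=\Psi_k-\Psi_{k+1}. \tag{10}
$$

As $\Psi$ is bounded below, $\delta_k\to0$. Put $\Delta_k=\delta_{k-1}^2+\delta_k^2$.

### A.1 Proofs of Lemma 1 and Proposition 1

*Lemma 1.* The subproblem (5) is lower semicontinuous and coercive, so it has a solution. Both $\|p\|$ and $f_i(x_i)-\inf f_i$ are bounded over the points considered. Comparison with $u=0$ gives $\frac c2\|u^+\|^2\le C+C\|u^+\|$. Hence $u^+\to0$ uniformly as $c\to\infty$.

By (3) and compactness, $h_{z,i}(u)\le\langle p,u\rangle+C\|u\|^2$ for all small $u$, uniformly in $z$ and $p$. So (6) holds once $c$ exceeds a fixed threshold. ∎

Every intermediate point of a sweep lies within distance $(2(\Psi_0-\inf\Psi)/\sigma)^{1/2}$ of $z^k$. The lemma therefore bounds all backtracking parameters of sweeps that start in a compact set.

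*Proposition 1.* The graph of $\partial_1^+h$ is closed, so $\Phi$, extended by $+\infty$, is lower semicontinuous. In case (a) the graph is described locally by a first-order formula in $h$. Thus $\Phi$ is locally definable and (F1) applies. In case (b) the projection $(z,p)\mapsto z$ is a locally bi-Lipschitz bijection from the graph onto $\mathcal M_1\times\mathcal M_2$. ∎

### A.2 A convergence lemma

**Lemma 2.** Let $\Psi$ be PLS and bounded below. Let $z^k\in\operatorname{dom}\Psi$ satisfy (10) and have a cluster point $z^*$. Take a chart with $z^*=0$ and a closed coordinate ball $B$ centred at $0$. Let $Z\subset B\times\mathbb R^l$ be compact, and put $\Phi(z,w)=\Psi(z)$ on $Z$. Assume:

- $\Phi$ has the K-L property at every point of its domain above $0$;
- there is $K>0$ such that, for all large $k$ with $z^k\in B$, some $\xi^k\in Z$ above $z^k$ satisfies

$$
\Psi_k\le\Phi(\xi)+K|\xi-\xi^k|^2+K\Delta_k\qquad\text{for all }\xi\in Z. \tag{11}
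$$

Then $\sum\delta_k<\infty$, $z^k\to z^*$ and $\Psi_k\to\Psi(z^*)$. If $\Phi$ has exponent $\theta$ at all points above $0$, the rates in Theorem 1 hold.

*Proof.* **Step 1: the limiting value.** A subsequence of $\xi^k$ converges to a point $\xi^*\in Z$ above $0$. Taking $\xi=\xi^*$ in (11) gives $\lim\Psi_k\le\Psi(0)$, and lower semicontinuity gives the reverse inequality. Normalize $\Psi(0)=0$. If some $\Psi_k$ vanishes, then (10) makes the sequence eventually constant. So assume $\Psi_k>0$ for all $k$.

The fibre of $Z$ above $0$ is compact, and $\Phi$ vanishes on it. Cover it by finitely many K-L neighbourhoods and let $\phi$ be the sum of their functions. Since $Z$ is compact, there are $\varepsilon,\eta>0$ with $\{|z|\le2\varepsilon\}\subset B$ and

$$
\phi'(\Phi(\xi))\,|\nabla\Phi|(\xi)\ge1\qquad\text{for }\xi=(z,w)\in Z,\ |z|<2\varepsilon,\ 0<\Phi(\xi)<\eta. \tag{12}
$$

**Step 2: a lower bound on the decrease.** Define the concave function $\psi(s)=8K\phi(s/2)+4\sqrt{Ks}$. We claim that, for all large $k$ with $|z^k|<\varepsilon$,

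$$
\psi'(\Psi_k)\sqrt{\Delta_k}\ge1. \tag{13}
$$

If $\Delta_k\ge\Psi_k/(4K)$, the second term of $\psi$ suffices. Otherwise let $\hat\xi$ minimize $\Phi+2K|\cdot-\xi^k|^2$ on $Z$. Minimality and (11) give

$$
\Phi(\hat\xi)+2K|\hat\xi-\xi^k|^2\le\Psi_k\le\Phi(\hat\xi)+K|\hat\xi-\xi^k|^2+K\Delta_k .
$$

Hence $|\hat\xi-\xi^k|^2\le\Delta_k$ and $\Psi_k/2\le\Psi_k-2K\Delta_k\le\Phi(\hat\xi)\le\Psi_k$. Minimality also gives

$$
|\nabla\Phi|(\hat\xi)\le4K|\hat\xi-\xi^k|\le4K\sqrt{\Delta_k}.
$$

For large $k$, (12) applies at $\hat\xi$. Since $\phi'$ is nonincreasing, $4K\phi'(\Psi_k/2)\sqrt{\Delta_k}\ge1$. This proves (13).

**Step 3: summation.** Put $D_k=\psi(\Psi_k)-\psi(\Psi_{k+1})$. Concavity and (13) give $\delta_k^2\le(\delta_{k-1}+\delta_k)D_k$. By the inequality $\sqrt{ab}\le a/4+b$, we get $3\delta_k\le\delta_{k-1}+4D_k$. If $k_1$ is large and $|z^k|<\varepsilon$ for $k_1\le k\le k_2$, it follows that

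$$
2\sum_{k=k_1}^{k_2}\delta_k\le\delta_{k_1-1}+4\psi(\Psi_{k_1}). \tag{14}
$$

We can choose $k_1$ so that both $d(z^{k_1},z^*)$ and the right side of (14) are as small as we wish. Then (10) and (14) show that $|z^{k_2+1}|<\varepsilon$ too. By induction, (14) holds for every $k_2$. So the sequence has finite length and converges to its cluster point.

**Step 4: rates.** With exponent $\theta$, we have $\psi(s)\le Cs^{1-\theta}$ and $\psi'(s)\le Cs^{-\theta}$ for small $s$. Thus (14) gives $d(z^k,z^*)\le C\Psi_{k-1}^{1-\theta}$. By (13), the numbers $E_j=\Psi_{2j}$ eventually satisfy $E_j-E_{j+1}\ge\kappa E_{j+1}^{2\theta}$ for some $\kappa>0$.

For $\theta=1/2$ this is geometric decay. For $\theta>1/2$, consider the increment $E_{j+1}^{1-2\theta}-E_j^{1-2\theta}$. It is at least $(2\theta-1)\kappa4^{-\theta}$ when $E_{j+1}\ge E_j/2$, and at least $(2^{2\theta-1}-1)E_0^{1-2\theta}$ otherwise. Hence $\Psi_k=O(k^{-1/(2\theta-1)})$, which gives the stated rate. ∎

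If $\Phi$ has some exponent at each point above $0$, the finite cover in Step 1 provides a common one.

### A.3 Proof of Theorem 1

Suppose $d(z^0,z^k)$ does not tend to infinity. By completeness there is a cluster point $z^*$. Take a product chart with $z^*=0$, and apply (iii) to a compact neighbourhood $S$ of $0$. Choose a closed ball $B$ so small that $2B\subset S$, that (2) and (3) hold on $2B$, and that the vectors in (2) have norm at most $r$. Let

$$
Z=\{(z,p):z\in B,\ p\in\partial_1^+h(z)\},\qquad\xi^k=(z^k,p^k).
$$

The set $Z$ is compact.

Let $k$ be large with $z^k\in B$, so that $z^{k-1}\in2B$. Let $\xi=(x,y,p)\in Z$ with $\Psi(x,y)<\infty$. Apply (9) to the $x$-step that starts at $z^k$, with $R_{x^k}u=x$. By (2), (7) and the boundedness of $p^k$,

$$
f(x^k)\le f(x)+\langle p^k,x-x^k\rangle+C|x-x^k|^2+\delta_k^2 . \tag{15}
$$

Apply (9) to the $y$-step that ends at $z^k$, with $R_{y^{k-1}}u=y$. Tightness gives

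$$
\Psi_k\le f(x^k)+g(y)+h(x^k,y)+C|y-y^{k-1}|^2 . \tag{16}
$$

Finally, use semiconcavity at the comparison point $(x,y)$:

$$
h(x^k,y)\le h(x,y)+\langle p,x^k-x\rangle+C|x-x^k|^2 . \tag{17}
$$

Substituting (15) and (17) into (16) yields

$$
\Psi_k\le\Psi(x,y)+\langle p^k-p,\,x-x^k\rangle+C|x-x^k|^2+C|y-y^{k-1}|^2+\delta_k^2 .
$$

The inner product is at most $\frac12|\xi-\xi^k|^2$. By (10), $|y-y^{k-1}|^2\le2|y-y^k|^2+C\delta_{k-1}^2$. So (11) holds, and Lemma 2 proves parts 1) and 4).

Since $\Psi_k\to\Psi(0)$, $h$ is continuous, and $f,g$ are lower semicontinuous, we have $f(x^k)\to f(0)$. Pass to a subsequence along which $p^k\to p^*\in\partial_1^+h(0)$. The derivations of (15) and (16) apply to all small $x$ and $y$. In the limit they give

$$
f(0)\le f(x)+\langle p^*,x\rangle+C|x|^2,\qquad\Psi(0)\le\Psi(0,y)+C|y|^2 . \tag{18}
$$

This proves part 2).

Under either hypothesis of part 3), the first inequality in (18) holds for *every* $p^*\in\partial_1^+h(0)$. Indeed, if $h(\cdot,0)$ is differentiable at $0$, that set is a singleton. If the $a_k$ are tight, (9) gives $\Psi_{k+1}\le\Psi(x,y^k)+C|x-x^k|^2$. As $g(y^k)\to g(0)$, this implies $\Psi(0)\le\Psi(x,0)+C|x|^2$, and (3) then gives the claim.

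Now take $z=(x,y)$ near $0$ and $p\in\partial_1^+h(z)$. Let $p^*$ be the point of $\partial_1^+h(0)$ nearest to $p$. Combining (18) with (3) at $z$ gives

$$
\Psi(0)\le\Psi(z)+\langle p^*-p,x\rangle+C|z|^2 .
$$

The map $\partial_1^+h$ is locally bounded with closed graph, so $|p^*-p|\to0$ as $z\to0$. Hence $\Psi(z)\ge\Psi(0)-o(|z|)$, which is part 3). ∎

### A.4 Proof of Theorem 2

Again assume that there is a cluster point $z^*=0$. Take a small closed ball $B$ in a chart in which the data are definable. The set

$$
\Gamma=\{(z,P):z\in B,\ P\in\partial^\circ h(z)\}
$$

is compact and definable. Split it into pieces $\Gamma_1,\dots,\Gamma_J$ by (F2), and put $Z=\bigcup_j\overline{\Gamma_j}\times\{j\}$. We claim that, for all $\xi=(z,P,j)$ and $\xi'=(z',P',j')$ in $Z$,

$$
|h(z)-h(z')-\langle P',z-z'\rangle|\le C|\xi-\xi'|^2 . \tag{19}
$$

If $j\ne j'$, the left side is bounded and $|\xi-\xi'|\ge1$. If both points lie in $\Gamma_j$, join them by an arc $(z(t),P(t))$ in $\Gamma_j$ of length $\ell\le C|\xi-\xi'|$. By (F3), the left side equals $\left|\int\langle P(t)-P',\dot z(t)\rangle\,dt\right|$, which is at most $\ell^2$. Continuity extends the bound to $\overline{\Gamma_j}$.

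Let $z^k\in B$, and choose $\xi^k=(z^k,P^k,j_k)\in Z$. Every candidate computed at $z^k$ has objective value at least $\Psi_{k+1}$. Lemma 1, (9) and (2) therefore give, for each $i$ and each $z\in B$,

$$
f_i(x_i^k)\le f_i(x_i)+\langle p_i^k,x_i-x_i^k\rangle+C|x_i-x_i^k|^2+\delta_k^2 . \tag{20}
$$

Sum over $i$ and use (19) with $\xi'=\xi^k$. This gives

$$
\Psi_k\le\Psi(z)+C|\xi-\xi^k|^2+m\delta_k^2\qquad\text{for all }\xi=(z,P,j)\in Z .
$$

So (11) holds. The function $\xi\mapsto\Psi(z)$ on $Z$ is definable and lower semicontinuous. Thus (F1) and Lemma 2 give finite length, convergence and the rates.

As in A.3, $f_i(x_i^k)\to f_i(x_i^*)$ for every $i$. Taking limits in (20) along a subsequence with $P^k\to P^*$ proves (8). If $h$ is $C^1$ near $z^*$, then $P^*$ is its gradient, and (8) gives $0\in\hat\partial\Psi(z^*)$. ∎

### A.5 Proof of Corollary 1

**Geometry.** For the Sasaki metric, the maps $(o,V)\mapsto o$ and $(o,V)\mapsto\|V\|$ are $1$-Lipschitz. Closed bounded sets are therefore compact. The curve $t\mapsto R_{(o,V)}(tu,tW)$ has constant speed $\|(u,W)\|$. So the requirements of Section 2.1 hold.

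**Boundedness.** On $\{\Psi\le\Psi_0\}$ the norms $\|v_j\|$ and $\|e_i\|$ are bounded, because $\lambda,\rho>0$. Moreover,

$$
d(o,q_1)\le\Big\|\sum_js_1^jv_j\Big\|+\sqrt{2\Psi_0}+\|e_1\| .
$$

So the iterates stay in a compact set.

**Semiconcavity.** We recall the standard argument. Let $(a,b)$ range over a compact subset of $\mathcal M\times\mathcal M$, and let $\gamma:[0,1]\to\mathcal M$ be a minimizing geodesic from $a$ to $b$. For $0<\tau<1/2$, the triangle and Cauchy–Schwarz inequalities give

$$
d^2(a',b')\le\frac{d^2(a',\gamma(\tau))}\tau+(1-2\tau)\,d^2(a,b)+\frac{d^2(\gamma(1-\tau),b')}\tau ,
$$

with equality at $(a',b')=(a,b)$. The injectivity radius is bounded below on compact sets. So for a fixed small $\tau$ the right side is smooth on a uniform neighbourhood of $(a,b)$, with uniformly bounded second derivatives. Its gradient at $(a,b)$ is $(-2\dot\gamma(0),2\dot\gamma(1))$.

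Thus $d^2$ is jointly semiconcave, and each minimizing geodesic gives a supergradient. The coupling in (4) is a sum of compositions of $d^2$ with smooth maps. It is therefore jointly semiconcave, and the chain rule produces an element of $\partial^+h\subset\partial^\circ h$. Away from the cut locus, and everywhere if $\mathcal M$ is Hadamard, $h$ is smooth.

**Definability.** The metric and the exponential map are analytic, and

$$
d(a,b)=\min\{\|u\|:\mathrm{Exp}_au=b\}.
$$

For $(a,b)$ in a compact set, $u$ can be restricted to a compact set. Hence all terms of (4) are locally definable in $\mathbb R_{\rm an}$.

Part (a) now follows from Theorem 2. Parts (b) and (c) follow from Theorem 1, Lemma 1 and Proposition 1(a). The exact subproblems have solutions because they are lower semicontinuous and coercive. ∎
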